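# Convergence Rates of Wasserstein–Fisher–Rao Gradient Descent for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein–Fisher–Rao (WFR) gradient descent computes the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian mixture by moving and reweighting mass. It is known to converge from any initialization with full support, but that result gives no bound on the number of iterations. We prove a non-asymptotic polynomial rate that holds uniformly over datasets, with no non-degeneracy assumption. Its exponent depends only on the number $N$ of distinct observations. The bound also covers finitely many particles and gives exact convergence when there are enough of them. We then show that the exponent must be $O(1/\log N)$, so in the worst case WFR descent is slower than pure reweighting by an arbitrarily large power. On the line, we prove convergence for every compactly supported data distribution, uniformly in the sample size. The likelihood gap there is $O(n^{-2})$ once the data have enough distinct values.

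## 1 Introduction

Gaussian mixtures are a basic tool in density estimation and empirical Bayes, and they are usually fitted by maximum likelihood. Practical algorithms update both the weights and the locations of the components. The location updates destroy convexity, which makes the running time hard to analyze.

Let $\nu$ be the empirical distribution of observations in $\mathbb R^d$, and let $k(x)=e^{-|x|^2/2}$. Up to an additive constant, the negative log-likelihood of a mixing distribution $\rho$ is
$$\ell(\rho)=-\int\log f_\rho\,d\nu,\qquad f_\rho=k*\rho .$$
An NPMLE (Kiefer and Wolfowitz, 1956) minimizes $\ell$ over all probability measures. We measure progress by the gap $\mathcal G(\rho)=\ell(\rho)-\min\ell$.

Yan, Wang and Rigollet (2024) proposed WFR gradient descent for this problem. Their main theorem, like that of Chizat and Bach (2018), is conditional: if the initialization has full support and the iterates converge, then the limit is an NPMLE. Wang et al. (2026) removed the convergence assumption with a Łojasiewicz inequality. Their theorem concerns one fixed finite dataset and gives no rate. They also showed that particles initialized by resampling the data can fail, however many are used.

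Rates are known for related methods. Pure reweighting, or Fisher–Rao descent, has gap $O(\log n/n)$ (Chizat, 2022b; Gupta and Mukherjee, 2026). Gupta and Mukherjee point out that the original WFR analysis prescribes no time at which a given accuracy is reached. The global bounds of Chizat (2022a) for conic particle descent need a non-degenerate minimizer and a transport step that is small relative to the reweighting step. De Castro et al. (2026) obtain global guarantees by creating new particles during the run.

In this work we bound the number of iterations of the unmodified algorithm (Theorem 1), including its particle version (Corollary 1). We show that no universal exponent is possible (Theorem 2). We also extend the one-dimensional theory to arbitrary compactly supported data distributions (Theorem 3).

The difficulty is that mass can decay exponentially in a region where it is needed later. To regrow it at time $t$, the first variation must stay almost constant for much longer than $t$. We show that such a quiet window occurs within polynomial time, uniformly over the data.

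Several ingredients come from earlier work. The reduction to finitely many atoms by truncation and Carathéodory's theorem is due to Wang et al. (2026). Growth of mass on a superlevel set is the mechanism of Chizat and Bach (2018) and Yan et al. (2024). Near-critical values are controlled by the talweg method of Kurdyka (1998) and D'Acunto and Kurdyka (2021). On the line we count zeros as Polyanskiy and Wu (2020) do. Our lower bound is a chain of ever longer plateaus, in the spirit of Du et al. (2017).

## 2 The nonparametric maximum likelihood estimator

Throughout, $\nu$ is a probability measure supported in the closed centered ball $B_R$. Projection onto $B_R$ does not increase $\ell$, so by compactness a minimizer $\hat\rho$ supported in $B_R$ exists. The first variation of $\ell$ is $-D_\rho$, where
$$D_\rho(x)=\int\frac{k(x-y)}{f_\rho(y)}\,\nu(dy),\qquad \int D_\rho\,d\rho=1 .$$
A measure $\hat\rho$ is a minimizer if and only if $D_{\hat\rho}\le1$, and then $D_{\hat\rho}=1$ on its support (Lindsay, 1983). Write $\hat f=f_{\hat\rho}$ and $\hat D=D_{\hat\rho}$. The inequality $\log t\le t-1$ gives
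$$\mathcal G(\rho)\le\int D_\rho\,d\hat\rho-1\le\max_{B_R}D_\rho-1. \tag{2.1}$$
Fubini's theorem gives
$$\mathcal G(\rho)=E(\rho)+\int\Big(\frac{f_\rho}{\hat f}-1-\log\frac{f_\rho}{\hat f}\Big)d\nu,\qquad E(\rho)=\int(1-\hat D)\,d\rho. \tag{2.2}$$

**Notation.** We write $B(x,r)$ for a closed ball, $T_\#\rho$ for a pushforward, and $|V|$ for the length of $V\subset\mathbb R$. The distance $d_{\rm BL}(\rho,\rho')$ is the supremum of $\int h\,d(\rho-\rho')$ over 1-Lipschitz $h$ with $|h|\le1$. It is complete and metrizes weak convergence. Positive constants $c,C$ may change from line to line.

## 3 Wasserstein–Fisher–Rao gradient descent

### 3.1 The algorithm and its initialization

WFR gradient descent with step size $\eta$ is the iteration
$$\tilde\rho_n=(\mathrm{id}+\eta\nabla D_{\rho_n})_\#\rho_n,\qquad \rho_{n+1}=(1-\eta+\eta D_{\tilde\rho_n})\,\tilde\rho_n. \tag{3.1}$$
We always assume
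$$0<\eta\le\eta_0:=\tfrac12\exp\big(-\operatorname{diam}(\operatorname{supp}\nu)^2-2\ell(\rho_0)\big).$$
This range contains the one used by Yan et al. (2024) and Wang et al. (2026). To state a rate, we quantify the assumption of full support.

**Definition 1.** Let $A\ge1$ and $S\in[1,\infty]$. The measure $\rho_0$ is *$(A,S)$-spread* if $\rho_0(B(x,e^{-s}))\ge e^{-As}$ for all real $s\in[1,S]$ and all $x$ with $|x|^2\le s$.

For example, $\mathcal N(0,I_d/d)$ is $(4d,\infty)$-spread (Appendix B.4), and its loss is at most $(R^2+1)/2$. Finite values of $S$ allow discrete initializations.

### 3.2 A polynomial rate

The following theorem is our main result. It is proved in Appendix B, together with its corollary.

**Theorem 1 (Polynomial rate).** *For every $N$ there is $\alpha_N>0$ with the following property. In any dimension, let $\nu$ have at most $N$ atoms, with arbitrary weights. Let $\rho_0$ be $(A,S)$-spread, with $\ell(\rho_0)\le L$. Then the iterates (3.1) converge weakly, and*
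$$\mathcal G(\rho_n)\le\frac{CA}{\min\{\eta n,S\}^{\alpha_N}}\qquad\text{for all }n\ge1, \tag{3.2}$$
*where $C$ depends only on $N$, $R$ and $L$.*

Starting from $\mathcal N(0,I_d/d)$, accuracy $\varepsilon$ is therefore reached within $C\eta^{-1}(d/\varepsilon)^{1/\alpha_N}$ iterations. No separation, curvature or uniqueness property of the NPMLE enters the bound.

*Remark 1.* The order of the two updates does not matter here. Reweighting first amounts to running (3.1) from a measure that dominates $\rho_0/2$ and has no larger loss. That measure is $(A+1,S)$-spread.

**Corollary 1 (Finitely many particles).** *Let $\rho_0$ be the empirical measure of $m\ge2$ independent draws from $\mathcal N(0,I_d/d)$. Put $L=1+(R+2)^2/2$ and let $\eta\le\frac12e^{-4R^2-2L}$. With probability at least $1-3me^{-\sqrt m/8}$, the following hold simultaneously for all $\nu$ with at most $N$ atoms in $B_R$.*

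1. *For all $n\ge1$, $\mathcal G(\rho_n)\le Cd\min\{\eta n,(\log m)/d\}^{-\alpha_N}$, where $C=C(N,R)$.*
2. *If $m\ge m_0(\nu,R)$, then $\rho_n$ converges to an exact NPMLE.*

### 3.3 Comparison with the Fisher–Rao geometry

Without the transport step, an $(A,\infty)$-spread initialization gives gap at most $CA\log(\eta n)/(\eta n)$ for $\eta n\ge e$, whatever $N$ is. Appendix C.5 recalls the short proof. The next theorem, proved in Appendix C, rules out any such bound for WFR descent.

**Theorem 2 (No universal exponent).** *Fix $d\ge2$. There is $c>0$ such that, for all sufficiently small $\sigma>0$, one can find a distribution $\nu$ with $3^d$ atoms in $B_{2\sqrt d}$ and a $(2\sigma^{-11},\infty)$-spread $\rho_0$ with $\ell(\rho_0)\le2d+1$ for which, for every $\eta\le\eta_0$,*
$$\mathcal G(\rho_n)\ge c\sigma^8\qquad\text{whenever }\eta n\le\sigma^{-11-3d}.$$
*Consequently, any exponent valid in (3.2) satisfies $\alpha_N\le19/(11+3\lfloor\log_3N\rfloor)$ for $N\ge9$.*

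On the same instances, Fisher–Rao descent has gap $o(\sigma^8)$ by time $\eta n=\sigma^{-20}$, for every fixed $d$.

### 3.4 Arbitrary data distributions in one dimension

Theorem 1 and the theorem of Wang et al. (2026) both use the fact that $\ell$ depends on finitely many integrals of $\rho$. On the line this restriction can be removed. The proof is in Appendix D.

**Theorem 3 (The real line).** *Let $d=1$, let $\nu$ be any probability measure on $[-R,R]$, and let $\rho_0$ have full support.*

1. *The iterates converge weakly to a minimizer of $\ell$.*
2. *For fixed $\rho_0$ and fixed $0<\eta\le\inf_\nu\eta_0$, we have $\sup_\nu\mathcal G(\rho_n)\to0$. Thus the number of iterations needed for a given accuracy is bounded independently of the sample size.*
3. *There is an absolute constant $C_0$ such that, if $\operatorname{supp}\nu$ has at least $C_0(1+R^2)$ points, then $\mathcal G(\rho_n)=O(n^{-2})$. The implied constant depends on $\nu$, $\rho_0$ and $\eta$.*

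## 4 Discussion

For each fixed number of distinct observations, the worst-case complexity of WFR descent is polynomial, and its degree must grow with that number. Several questions remain. Our proof gives no explicit values for $\alpha_N$ or $C$, so it does not determine the order of $\alpha_N$. We do not know whether the logarithmic dependence on $m$ in Corollary 1 is necessary. We also do not know whether Theorem 3 extends to $d\ge2$.

## Appendix A. Preliminaries

Assume $\ell(\rho_0)\le L$. Put $K=1/(2\eta_0)$, $\bar K=e^{4R^2+2L}\ge K$ and $R'=R+\sqrt{2\log(2\bar K)}$. Call $\rho$ *admissible* if $\ell(\rho)\le\ell(\rho_0)$. Define
$$\Gamma_\rho=(D_\rho-1)^2+|\nabla D_\rho|^2,\qquad \mathcal I(\rho)=\int\Gamma_\rho\,d\rho .$$
Constants in this appendix depend only on $R$ and $L$.

If $\rho$ is admissible, some $y_0\in\operatorname{supp}\nu$ has $f_\rho(y_0)\ge e^{-\ell(\rho_0)}$. Since $k(x-y)\ge e^{-|y-y_0|^2}k(x-y_0)^2$, Jensen's inequality gives $f_\rho\ge1/K$ on $\operatorname{supp}\nu$. Hence
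$$D_\rho,\ |\nabla D_\rho|,\ \|\nabla^2D_\rho\|\le K,\qquad |x\cdot\nabla D_\rho(x)|\le K(1+R),\qquad D_\rho(x)\le\tfrac12\ \text{ for }|x|\ge R'. \tag{A.1}$$
Measures supported in $B_{R'}$ also satisfy $f_\rho\ge c$ on $\operatorname{supp}\nu$. For measures of either kind, we therefore have
$$|\ell(\rho)-\ell(\rho')|+\|D_\rho-D_{\rho'}\|_\infty+\|\Gamma_\rho-\Gamma_{\rho'}\|_\infty\le C\sup_{\operatorname{supp}\nu}|f_\rho-f_{\rho'}|\le Cd_{\rm BL}(\rho,\rho'), \tag{A.2}$$
and, by (2.2),
$$\mathcal G(\rho)\asymp E(\rho)+\|f_\rho-\hat f\|_{L^2(\nu)}^2. \tag{A.3}$$

The first lemma is a version of the descent estimates in Yan et al. (2024) and Wang et al. (2026).

**Lemma 1 (Descent).** *All $\rho_n$ and $\tilde\rho_n$ are admissible. Let $g_n=\|\nabla D_{\rho_n}\|_{L^2(\rho_n)}+\|D_{\tilde\rho_n}-1\|_{L^2(\tilde\rho_n)}$. Then*
$$\ell(\rho_n)-\ell(\rho_{n+1})\ge\tfrac16\eta g_n^2,\qquad d_{\rm BL}(\rho_n,\tilde\rho_n)+d_{\rm BL}(\tilde\rho_n,\rho_{n+1})\le\eta g_n,\qquad \mathcal I(\rho_n)\le Cg_n^2 .$$

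*Proof.* Let $\rho$ be admissible and $\rho'=(\mathrm{id}+v)_\#(h\rho)$. Apply Jensen's inequality to the probability measure $k(x-y)\rho(dx)/f_\rho(y)$ and integrate in $y$. This gives
$$\ell(\rho)-\ell(\rho')\ge\int\big(D_\rho\log h+v\cdot\nabla D_\rho-\tfrac12D_\rho|v|^2\big)d\rho .$$
For $h=1$ and $v=\eta\nabla D_\rho$, the right side is at least $\frac\eta2\int|\nabla D_\rho|^2d\rho$. For $v=0$ and $h=1+\eta a$, where $a=D_\rho-1$, use $\int a\,d\rho=0$ and
$$(1+a)\log(1+\eta a)\ge\eta a+\frac{\eta(1-\eta)a^2}{1+\eta a}\ge\eta a+\frac\eta3a^2 .$$
Admissibility and the first inequality follow by induction. The second inequality follows from the definition of $d_{\rm BL}$. For the third, (A.1) and (A.2) give
$$|D_{\rho_n}(x)-D_{\tilde\rho_n}(x+\eta\nabla D_{\rho_n}(x))|\le C\eta\big(g_n+|\nabla D_{\rho_n}(x)|\big),$$
so $\|D_{\rho_n}-1\|_{L^2(\rho_n)}\le Cg_n$. ∎

**Lemma 2 (Compression).** *Suppose that $\nu$ has at most $N$ atoms, or that $d=1$. For every admissible $\rho$ there is a probability measure $\rho'$ with at most $J$ atoms, all in $B_{R'}$, such that*
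$$|\ell(\rho')-\ell(\rho)|+\mathcal I(\rho')\le C\mathcal I(\rho).$$
*Here $J=N+2$ in the first case and $J=O(1+R^2+L)$ in the second.*

*Proof.* By (A.2), it suffices to arrange $|\int h\,d(\rho'-\rho)|\le C\mathcal I(\rho)$ for the test functions $h=\Gamma_\rho$ and $h=k(\cdot-y)$, $y\in\operatorname{supp}\nu$. By (A.1), the mass outside $B_{R'}$ is at most $4\mathcal I(\rho)$. Move it to the origin and call the result $\bar\rho$. This changes each test integral by at most $C\mathcal I(\rho)$.

In the first case there are at most $N+1$ test functions. Carathéodory's theorem matches their $\bar\rho$-integrals with $N+2$ atoms.

Now let $d=1$. The function $F=D_\rho-1$ is entire, with $|F(z)|\le1+\bar Ke^{(\operatorname{Im}z)^2/2}$ and $|F(R')|\ge1/2$. Let $z_1,\dots,z_j$ be its zeros in the disc $|z-R'|\le3R'$, with multiplicity. Jensen's formula on the concentric disc of radius $6R'$ gives
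$$j\le J:=\lceil\log_2(2+2\bar Ke^{18R'^2})\rceil. \tag{A.4}$$
The quotient $F_1=F/\prod_i(z-z_i)$ satisfies $|F_1(R')|\ge c$ and has no zeros in the smaller disc. By the maximum principle, $|F_1|\le C$ on the larger disc. Harnack's inequality for $\log(C/|F_1|)$ gives $|F_1|\ge c$ on $[-R',R']$.

The monic polynomial $P=z^{J-j}\prod_i(z-z_i)$ thus satisfies $|P|\le C|F|$ on this interval, so $\int|P|^2d\bar\rho\le C\mathcal I(\rho)$.

If $\bar\rho$ is supported on at most $J$ points, take $\rho'=\bar\rho$. Otherwise let $\rho'$ be its $J$-point Gauss quadrature, and let $\pi_J$ be its monic orthogonal polynomial of degree $J$. Markov's remainder formula (Gautschi, 2004) states that
$$\int h\,d(\bar\rho-\rho')=\frac{h^{(2J)}(\xi)}{(2J)!}\int\pi_J^2\,d\bar\rho\qquad\text{for some }\xi\in[-R',R'].$$
The test functions satisfy $|h^{(2J)}|\le C$. Since $\pi_J$ has the least $L^2(\bar\rho)$ norm among monic polynomials of degree $J$, the claim follows. ∎

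## Appendix B. Convergence theory (Proof of Theorem 1 and Corollary 1)

Constants here depend only on $N$, $R$ and $L$.

We use the o-minimal structures $\mathbb R_{\rm an}$ and $\mathbb R_{\exp}$, generated respectively by restricted analytic functions and by the exponential (van den Dries and Miller, 1996; Wilkie, 1996). The following facts hold in both.

- Definability is preserved by first-order constructions, and a definable family of nonempty sets has a definable selection.
- The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals. In particular, their length, when finite, is a definable function of the parameters.
- The members of a definable family of functions of one variable are piecewise $C^1$ and monotone, with a bounded number of pieces.

In addition, a positive function on $(0,1]$ definable in $\mathbb R_{\rm an}$ is asymptotic to $c\tau^p$ as $\tau\to0$, for some $c>0$ and some rational $p$.

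### B.1 Near-critical values

For $z=(q,x)\in Z:=\mathbb S^{J-1}\times B_{R'}^J$, let $\rho_z=\sum_jq_j^2\delta_{x_j}$. Define
$$V_\nu(\gamma)=\{\ell(\rho_z):z\in Z,\ \mathcal I(\rho_z)\le\gamma^2\}.$$

**Lemma 3.** *There are $M$ and $p$, depending only on $N$, such that the following hold for every $\nu$ with at most $N$ atoms.*

1. *Each $V_\nu(\gamma)$ is a union of at most $M$ closed intervals, possibly points.*
2. *$\int_0^\infty|V_\nu(\gamma)|\gamma^{-2}d\gamma\le C$.*
3. *For each $\tau\in(0,1]$, some $\gamma\in[c\tau^p,\tau]$ satisfies $|V_\nu(\gamma)|\le\tau\gamma$.*

*For $d=1$ and arbitrary $\nu$, the same statements hold with $M,p,c,C$ depending on $\nu,R,L$.*

*Proof.* The atoms of $\nu$ and $\rho_z$ span at most $N+J$ dimensions, and $\ell$ and $\mathcal I$ are invariant under linear isometries. We may therefore assume $d\le N+J$.

Parametrize $\nu$ by its weights and atoms. For fixed $R,R'$, the functions $\ell(\rho_z)$ and $\mathcal I(\rho_z)$ are analytic near the compact semialgebraic set of pairs $(\nu,z)$. They are thus definable in $\mathbb R_{\rm an}$. They are also definable in $\mathbb R_{\exp}$, jointly with $R,R'$. This gives part 1, with $M$ independent of the radii.

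For each value $v$ of $\ell$ on $Z$, choose $z(v)$ to minimize $\mathcal I(\rho_z)$ on $\{\ell(\rho_z)=v\}$, definably in $(\nu,v)$. Put $\iota(v)=\mathcal I(\rho_{z(v)})^{1/2}$. Each coordinate of $z(v)$ is bounded and has a bounded number of monotone pieces, so $\int|\dot z|\,dv\le C$. Since $\sum_jq_j\dot q_j=0$, differentiating $\ell(\rho_{z(v)})=v$ on each piece gives
$$1=-\sum_j\Big(2q_j\dot q_j\,(D_{\rho_z}(x_j)-1)+q_j^2\,\dot x_j\cdot\nabla D_{\rho_z}(x_j)\Big)\le2\iota(v)|\dot z(v)| .$$
As $V_\nu(\gamma)=\{\iota\le\gamma\}$, the integral in part 2 equals $\int dv/\iota(v)\le C$.

For part 3, consider the nondecreasing function
$$\gamma_*(\tau)=\inf_\nu\,\sup\{\gamma\in(0,\tau]:|V_\nu(\gamma)|\le\tau\gamma\}.$$
If $|V_\nu(\gamma)|>\tau\gamma$ throughout $(\gamma_1,\tau]$, part 2 gives $\tau\log(\tau/\gamma_1)\le C$. Hence $\gamma_*(\tau)\ge\tau e^{-C/\tau}>0$. Since $\gamma_*$ is definable in $\mathbb R_{\rm an}$, it is asymptotic to $c\tau^{p}$ for a rational $p=p(R,R')$.

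Moreover, $p(R,R')=\lim_{\tau\to0}\log\gamma_*(\tau)/\log\tau$ is definable in $\mathbb R_{\exp}$. Its range is a definable subset of $\mathbb Q$, hence finite. Taking the largest value proves part 3.

For $d=1$ and a fixed $\nu$, the functions $\ell(\rho_z)$ and $\mathcal I(\rho_z)$ are still analytic near $Z$, because $f_{\rho_z}\ge c$ on $[-R,R]$. The argument in $\mathbb R_{\rm an}$ then applies to this single $\nu$. ∎

### B.2 Quiet windows

**Lemma 4.** *For any initialization, $\sum_n\eta g_n\le C$. Moreover, put $r=M+1+p(M+3)$. For every $\theta\in(0,1/2]$ there are $n'<n''$ with*
$$\theta^{-1}\le\eta n'\le\theta\,\eta n'',\qquad \eta n''\le C\theta^{-r},\qquad \sum_{n'\le n<n''}\eta g_n\le C\theta .$$
*The same holds for $d=1$ and arbitrary $\nu$, with constants depending on $\nu$.*

*Proof.* By Lemmas 1 and 2, there is a constant $\kappa\ge1$ such that $g_n\le\gamma$ implies
$$\ell(\rho_n)\in W(\gamma):=V_\nu(\kappa\gamma)+[-\kappa^2\gamma^2,\kappa^2\gamma^2].$$
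This set has at most $M$ components, and $|W(\gamma)|\le|V_\nu(\kappa\gamma)|+C\gamma^2$.

The indices $n$ for which $\ell(\rho_n)$ lies in a given component are consecutive. Apply the descent inequality to all of them except the last, and sum over components. This gives
$$\sum_{n:\,g_n\le\gamma}\eta g_n^2\le6|W(\gamma)|+M\gamma^2 .$$
We have $g_n\le2K$, and $g=2g^2\int_g^{2g}\gamma^{-2}d\gamma$ for $g>0$. By Lemma 3(2),
$$\sum_n\eta g_n\le2\int_0^{4K}\big(6|W(\gamma)|+M\gamma^2\big)\gamma^{-2}d\gamma\le\Lambda$$
for a constant $\Lambda\ge1$.

Take $\tau=\theta^{M+3}$. Lemma 3(3) provides $\gamma\in[c\tau^p,1]$ with $|W(\gamma)|\le C\tau\gamma$. At most $\Lambda/(\eta\gamma)$ indices have $g_n>\gamma$. Set $t_i=(2/\theta)^i\,2\Lambda/\gamma$ for $i=1,\dots,M+1$. Each interval $[t_i,2t_i]$ then contains a time $\eta n_i$ with $g_{n_i}\le\gamma$.

Two of the $M+1$ values $\ell(\rho_{n_i})$ lie in the same component of $W(\gamma)$. Call the corresponding indices $n'<n''$. The bounds on $\eta n'$ and $\eta n''$ follow from the choice of the $t_i$. Finally, Cauchy–Schwarz and Lemma 1 give
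$$\Big(\sum_{n'\le n<n''}\eta g_n\Big)^2\le6\eta n''|W(\gamma)|\le C\theta^{-M-1}\tau=C\theta^2 .\qquad∎$$

### B.3 Proof of Theorem 1

By Lemmas 1 and 4, the iterates are Cauchy for $d_{\rm BL}$, so they converge weakly.

We next bound the mass of small balls from below. Each map $T_n=\mathrm{id}+\eta\nabla D_{\rho_n}$ is $(1+\eta K)$-Lipschitz, and it is bijective because $\eta K\le1/2$. By (A.1), $|T_n(x)|^2\ge|x|^2-2\eta K(1+R)$. Each reweighting factor is at least $1-\eta\ge e^{-2\eta}$. For $x\in B_R$ and $t=\eta n$, the preimage $x_0$ of $x$ under $T_{n-1}\circ\dots\circ T_0$ therefore satisfies
$$|x_0|^2\le R^2+Ct,\qquad \rho_n(B(x,u))\ge e^{-2t}\rho_0(B(x_0,ue^{-Kt}))\quad\text{for all }u>0. \tag{B.1}$$

Fix $\theta\le1/2$ and take the window of Lemma 4. Put $t=\eta n'$ and $\varepsilon=\mathcal G(\rho_{n'})$. By (A.2), the sup-norm increments of the sequence $D_{\rho_{n'}},D_{\tilde\rho_{n'}},D_{\rho_{n'+1}},\dots,D_{\rho_{n''}}$ sum to at most $C_1\theta/4$, with $C_1\ge1$. Suppose that $\varepsilon\ge C_1\theta$.

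By (2.1), there is $x\in B_R$ such that $D_{\rho_{n'}}\ge1+\varepsilon/2$ on $U=B(x,\varepsilon/(2K))$. Follow any point of $U$ through the maps $T_n$, $n'\le n<n''$. Since $\eta K\le1/2$, we have $D_{\rho_n}\circ T_n\ge D_{\rho_n}$. The current value of $D$ along the trajectory can thus fall by at most $\varepsilon/4$ in total. Every reweighting factor along it is at least $1+\eta\varepsilon/4$. The total mass is one, so
$$1\ge\rho_{n'}(U)\,(1+\eta\varepsilon/4)^{n''-n'}. \tag{B.2}$$
Since $\eta\varepsilon\le1$ and $\eta(n''-n')\ge t/(2\theta)$, this gives $\rho_{n'}(U)\le e^{-\varepsilon t/(16\theta)}$.

On the other hand, $\varepsilon\ge\theta\ge1/t\ge e^{-t}$. For a suitable constant $C_2\ge1$ and $s=C_2t$, the initial ball in (B.1) has radius at least $e^{-s}$, and its center satisfies $|x_0|^2\le s$. If $s\le S$, it follows that $\rho_{n'}(U)\ge e^{-(2+AC_2)t}$. Comparing the two bounds gives $\varepsilon\le CA\theta$. This conclusion also holds when $\varepsilon<C_1\theta$.

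The gap is nonincreasing. Hence there is $C_3$ such that $\mathcal G(\rho_n)\le CA\theta$ whenever $\theta\le1/2$ and $C_3\theta^{-r}\le\min\{\eta n,S\}$. Choose $\theta$ to give equality in the last condition. If this $\theta$ exceeds $1/2$, use $\mathcal G(\rho_n)\le L\le2L\theta$ instead. We obtain (3.2) with $\alpha_N=1/r$. ∎

### B.4 Proof of Corollary 1

A ball of radius $u$ contains a cube of side $2u/\sqrt d$. For $s\ge1$ and $|x|^2\le s$, the $\mathcal N(0,I_d/d)$-mass of $B(x,e^{-s}/2)$ is therefore at least
$$(e^{-s}/\sqrt{2\pi})^de^{-2ds}\ge e^{-4ds}.$$
In particular, this Gaussian is $(4d,\infty)$-spread.

By the Markov and Hoeffding inequalities, $\rho_0(B_2)\ge1/2$ except with probability $e^{-m/8}$. On that event, $\ell(\rho_0)\le L$ for every $\nu$.

Put $S=(\log m)/(16d)$. If $S<1$, part 1 follows from $\mathcal G\le L$. Otherwise, for each integer $1\le s\le2S$, take an $e^{-s}/2$-net of $B_{\sqrt s}$ with at most $e^{3ds}$ points. Consider the balls of radius $e^{-s}/2$ around these points. There are at most $2m$ balls in all, and each has Gaussian mass at least $m^{-1/2}$.

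By Chernoff's bound, $\rho_0$ gives each ball at least half its Gaussian mass, except with total probability $2me^{-\sqrt m/8}$. Rounding $s$ up to an integer shows that $\rho_0$ is then $(9d,S)$-spread. Part 1 follows from Theorem 1.

Since $g_n\to0$, the limit satisfies $\mathcal I(\rho_\infty)=0$. Lemma 2 gives $\ell(\rho_\infty)\in V_\nu(0)$, and this set is finite by Lemma 3(1)–(2). By part 1, $\mathcal G(\rho_\infty)\le Cd(d/\log m)^{\alpha_N}$. For large $m$, this is smaller than every positive element of $V_\nu(0)-\min\ell$. Hence $\mathcal G(\rho_\infty)=0$. ∎

## Appendix C. The lower bound (Proof of Theorem 2)

The NPMLE we construct has a pair of light atoms on each coordinate axis. Until the pair on axis $j-1$ has formed, transport empties the region where pair $j$ belongs. Refilling that region takes much longer than emptying it. Constants here depend only on $d$, and $\sigma$ is sufficiently small.

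### C.1 A one-dimensional profile

For $(a,r)$ near $(\sqrt3,1/3)$, define
$$\psi(x)=e^{-x^2/2}\big(1+r(\cosh ax-1)\big),\qquad u(x)=\frac{\sqrt{r(1-r)}\,(\cosh ax-1)}{1+r(\cosh ax-1)} .$$
Then $0\le u\le2$ and $u(x)\asymp\min\{x^2,1\}$. Also $u'\ge0$ on $[0,\infty)$, and $u'(x)\asymp x$ on $[0,1]$.

The coefficients of $x^2$ and $x^4$ in $\log\psi$ are $(ra^2-1)/2$ and $ra^4(1-3r)/24$. At $(\sqrt3,1/3)$ both vanish, their Jacobian is invertible, and the coefficient of $x^6$ is $-1/120$. By the implicit function theorem, we can choose $(a,r)$ analytically in $\sigma^2$ so that $t^{-1}\log\psi(\sqrt t)$ has a double zero at $t=\sigma^2$. On a fixed neighborhood of zero,
$$\log\psi(x)=-x^2(x^2-\sigma^2)^2Q(x^2,\sigma^2),\qquad Q\text{ analytic},\quad Q(0,0)=1/120 .$$

Differentiating shows that $(\log\psi)'$ is at most $-c\sigma^4x$ on $[0,\sigma/2]$ and at most $C\sigma^4x$ on $[0,\sigma]$. It is nonpositive on $[\sigma,x_0]$, for a fixed small $x_0>0$. When $\sigma=0$,
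$$\psi'(x)=\frac x3e^{-x^2/2}\sum_{i\ge2}\frac{3^i}{(2i)!}\Big(\frac3{2i+1}-1\Big)x^{2i}<0\qquad(x>0).$$
Continuity and the bound $(\log\psi)'\le a-x$ then give $(\log\psi)'\le-cx$ on $[x_0,\infty)$ for all small $\sigma$.

Thus $\psi\le1$, with equality at $0$ and $\pm\sigma$. Moreover, there are absolute constants $b,B>0$ such that
$$(\log\psi)'+b\sigma^4u'\le-b\sigma^4x\quad\text{on }[0,\sigma/2], \tag{C.1}$$
$$(\log\psi)'-B\sigma^4u'\le-\sigma^4x\quad\text{on }[0,\infty). \tag{C.2}$$

### C.2 The data and the initialization

Put $\beta=1/(4d^2)$. Choose $\vartheta\in(0,1)$ with $(\beta\vartheta^{-4}/2-2)b/6\ge2B$, and set $\sigma_j=\vartheta^j\sigma$ for $1\le j\le d$. Let $a_j,r_j,\psi_j,u_j$ be the objects above at scale $\sigma_j$. Write $u_j=u_j(x_j)$ and $G(x)=\prod_j\psi_j(x_j)$.

Let $P$ be the product law under which $y_j=\pm a_j$ with probability $r_j/2$ each, and $y_j=0$ otherwise. The variables
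$$\xi_j=\frac{\mathbf 1\{y_j\ne0\}-r_j}{\sqrt{r_j(1-r_j)}}$$
are independent, with mean zero, variance one and $|\xi_j|\le3/2$.

Call a measure *symmetric* if it is invariant under all coordinate sign changes. For $y\in\operatorname{supp}P$, the average of $k(x-y)/k(y)$ over sign changes is $G(x)\prod_j(1+u_j\xi_j)$. For symmetric $\rho$, put
$$\varphi_\rho:=\frac{f_\rho}k=\int G\prod_j(1+u_j\xi_j)\,d\rho,\qquad \mu_j(\rho):=\int Gu_j\,d\rho=\mathbb E_P[\varphi_\rho\xi_j].$$

Let $\hat\rho$ be the symmetric probability measure on $\{0,\pm\sigma_1\mathbf e_1,\dots,\pm\sigma_d\mathbf e_d\}$ with $\mu_j(\hat\rho)=\hat\mu_j:=b\sigma_j^4/6$. It exists because this requires only mass $O(\sigma^2)$ away from zero. We have $\varphi_{\hat\rho}=1+\sum_j\hat\mu_j\xi_j$. Define
$$\nu=\varphi_{\hat\rho}\,\chi\,P,\qquad \chi=1-\beta\sum_{j<l}\xi_j\xi_l\in[\tfrac12,\tfrac32].$$
By orthogonality, $\nu$ is a probability measure. It has $3^d$ atoms in $B_{2\sqrt d}$. For symmetric $\rho$,
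$$D_\rho(x)=G(x)H_\rho(u),\qquad H_\rho(u)=\mathbb E_P\Big[\frac{\varphi_{\hat\rho}}{\varphi_\rho}\,\chi\prod_j(1+u_j\xi_j)\Big].$$
In particular, $H_{\hat\rho}=1-\beta\sum_{j<l}u_ju_l\in[1/2,1]$. Hence $D_{\hat\rho}\le1$, and $\hat\rho$ is an NPMLE.

Put $t_j=\sigma^{-11-3j}$ and
$$\rho_0=(1-e^{-t_0})\delta_0+e^{-t_0}\mathcal N(0,I_d/d).$$
This measure is $(t_0+4d,\infty)$-spread and has loss at most $2d+1$. By (A.3), $\mathcal G(\rho_0)\le C\sigma^8$. All iterates are symmetric and admissible.

### C.3 The first variation along the trajectory

Let $\rho$ be symmetric and admissible, and put $z_j=\mu_j(\rho)-\hat\mu_j$. By (A.3),
$$z_j^2\le C\mathcal G(\rho)\le C\sigma^8,\qquad \int\Big(1-G+\beta G\sum_{j<l}u_ju_l\Big)d\rho=E(\rho)\le C\sigma^8. \tag{C.3}$$
Hence $\varphi_\rho=\varphi_{\hat\rho}+\sum_jz_j\xi_j+O(\sigma^8)$, and $\varphi_{\hat\rho}/\varphi_\rho=1-\sum_jz_j\xi_j+O(\sigma^8)$.

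It follows that the coefficients of the multi-affine polynomial $H_\rho$ differ from those of $H_{\hat\rho}$ by $O(\sigma^4)$. Its constant term is $1+O(\sigma^8)$. The coefficient of $u_j$ is $-\lambda_j$, where
$$\lambda_j=z_j-\beta\sum_{l\ne j}z_l+O(\sigma^8).$$
On $[0,2]^d$ we obtain $1/3\le H_\rho\le1+C\sigma^4$ and $\partial_jH_\rho\le-\lambda_j$, as well as
$$H_\rho\le1+C\sigma^8-\sum_j\lambda_ju_j-\frac\beta2\sum_{j<l}u_ju_l. \tag{C.4}$$
For $x_j\ge0$, we also obtain
$$\partial_{x_j}\log D_\rho\le(\log\psi_j)'-\lambda_ju_j'/H_\rho. \tag{C.5}$$

Call $\rho$ *good* if $\max_lz_l\le\hat\mu_d$, and *bad* otherwise. If $\rho$ is good, then $z_j\ge-\hat\mu_j$ gives $\lambda_j\ge-2\hat\mu_j=-b\sigma_j^4/3$. By (C.1) and (C.5),
$$\partial_{x_j}D_\rho\le0\qquad\text{for }0\le x_j\le\sigma_j/2. \tag{C.6}$$
Suppose in addition that $j\ge2$ and $\mu_{j-1}(\rho)\le\hat\mu_{j-1}/2$. Then $\lambda_j\ge\beta\hat\mu_{j-1}/2-2\hat\mu_j\ge2B\sigma_j^4$. By (C.2) and (C.5),
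$$\partial_{x_j}D_\rho\le-\sigma_j^4x_jD_\rho\qquad\text{for all }x_j\ge0. \tag{C.7}$$

We now show that bad iterates are rare. Let $\rho$ be bad, and let $j$ maximize $z_j$. Then $\mu_j(\rho)\ge\hat\mu_d$ and $\lambda_j\ge\hat\mu_d/2$. We claim that $\Gamma_\rho\ge c\sigma^{10}u_j$ everywhere.

- If $D_\rho(x)\le1/2$, this is immediate.
- If $D_\rho(x)>1/2$ and $|x_j|\le\sigma_j/2$, then (C.1) and (C.5) give $|\partial_{x_j}D_\rho|\ge c\sigma^4|x_j|$.
- If $|x_j|>\sigma_j/2$, then $u_j\ge c\sigma^2$. In (C.4), the terms $-\frac\beta2u_ju_l$ absorb the terms $-\lambda_lu_l$ with $l\ne j$. Thus $D_\rho\le H_\rho\le1-c\sigma^4u_j$, and $(D_\rho-1)^2\ge c\sigma^{10}u_j$.

Integrating gives $\mathcal I(\rho)\ge c\sigma^{10}\mu_j(\rho)\ge c\sigma^{14}$. Lemma 1 gives $\sum_n\eta\mathcal I(\rho_n)\le C\sigma^8$. Therefore
$$\eta\cdot\#\{n:\rho_n\text{ is bad}\}\le C\sigma^{-6}. \tag{C.8}$$

### C.4 The chain of delays

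Put $q=3\sigma_d^{-4}$ and
$$\Phi_j(n)=\int|x_j|^qd\rho_n,\qquad \bar\Phi_j(n)=\int\min\{|x_j|,\sigma_j/2\}^qd\rho_n\le\Phi_j(n).$$
Since $D_{\rho_n}$ is even in $x_j$, we have $|\partial_{x_j}D_{\rho_n}|\le K|x_j|$. Transport thus multiplies $x_j$ by a factor in $[1-\eta K,1+\eta K]$. Each reweighting factor is at most $e^{C\eta\sigma^4}$. Iteration $n$ has the following effects.

(a) It always multiplies $\Phi_j$ and $\bar\Phi_j$ by at most $e^{C\eta\sigma^{-4}}$.

(b) If $\rho_n$ is good, it multiplies $\bar\Phi_j$ by at most $e^{C\eta\sigma^4}$, by (C.6).

(c) If $\rho_n$ is good, $j\ge2$ and $\mu_{j-1}(\rho_n)\le\hat\mu_{j-1}/2$, it multiplies $\Phi_j$ by at most $e^{-\eta}$.

To verify (c), write $D=D_{\rho_n}$. This function is nonnegative with Hessian bounded by $K$, so $|\nabla D|^2\le2KD$. Hence $D\circ T_n\le D+\frac54\eta|\nabla D|^2\le\frac94D$. Since $D_{\tilde\rho_n}/D=1+O(\sigma^4)$, we get $D_{\tilde\rho_n}\circ T_n\le3D$. By (C.7), the contribution of each point to $\Phi_j$ is multiplied by at most $\exp(-q\eta\sigma_j^4D-\eta+3\eta D)\le e^{-\eta}$.

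Initially, $\Phi_j(0)\le e^{-t_0}q^{q/2}$. By (a) and (C.8), all bad iterations together contribute a factor of at most $e^{C\sigma^{-10}}$. The product of these two bounds is at most $e^{-2t_0/3}$. We prove by induction on $j$ that
$$\bar\Phi_j(n)\le e^{-t_0/2}\quad\text{and}\quad\mu_j(\rho_n)\le\hat\mu_j/2\qquad\text{whenever }\eta n\le t_j. \tag{C.9}$$
The first inequality implies the second, because $\mu_j\le C\sigma^{-2}\bar\Phi_j^{2/q}\le C\sigma^{-2}e^{-c\sigma^{-7}}$.

For $j=1$, (b) gives $\bar\Phi_1(n)\le\exp(-2t_0/3+C\sigma t_0)$, which suffices.

For $j\ge2$, the induction hypothesis lets us use (c) at every good iteration up to time $t_{j-1}$. This proves (C.9) up to that time. Afterwards we use (b). Since $\sigma^4t_j=\sigma t_{j-1}$, for $t_{j-1}<\eta n\le t_j$ we obtain
$$\bar\Phi_j(n)\le\exp\big(-2t_0/3-(t_{j-1}-C\sigma^{-6})+C\sigma t_{j-1}\big)\le e^{-t_0/2}.$$

Taking $j=d$ in (C.9) and using (C.3) gives $\mathcal G(\rho_n)\ge c\sigma^8$ for $\eta n\le t_d$.

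Finally, suppose that (3.2) holds with exponent $\alpha$ for some $N\ge3^d$. Then $c\sigma^8\le C\sigma^{-11+\alpha(11+3d)}$ for all small $\sigma$. This forces $\alpha(11+3d)\le19$. ∎

### C.5 The Fisher–Rao benchmark

For completeness, we derive the known rate quoted in Section 3.3, following the argument of Csiszár and Tusnády (1984). Omit the transport step and put $t=\eta n\ge e$.

The function $\Xi=\sum_{i<n}\log(1-\eta+\eta D_{\rho_i})$ is $2Kt$-Lipschitz and satisfies $\int e^\Xi d\rho_0=1$. Definition 1 with $s=R^2+\log t$ gives $\Xi\le As+2K$ on $B_R$. By concavity, $\Xi\ge\eta\sum_{i<n}\log D_{\rho_i}$.

For $x\in\operatorname{supp}\hat\rho$, the measure $k(x-y)\nu(dy)/\hat f(y)$ has mass one. Jensen's inequality for these measures gives $\int\log D_\rho\,d\hat\rho\ge\mathcal G(\rho)$. The gap is nonincreasing by the proof of Lemma 1, so $t\,\mathcal G(\rho_n)\le A(R^2+\log t)+2K$.

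## Appendix D. One-dimensional theory (Proof of Theorem 3)

**Part 1: convergence.** Lemma 4 gives $\sum_n\eta g_n<\infty$, so the iterates converge. Suppose that $\mathcal G(\rho_n)\ge\varepsilon>0$ for all $n$. Choose $n'$ so that the remaining sup-norm increments of $D$ sum to at most $\varepsilon/4$. The argument of Appendix B.3 then gives (B.2) for every $n''>n'$. By (B.1) and full support, $\rho_{n'}(U)>0$. Letting $n''\to\infty$ gives a contradiction.

**Part 2: uniformity.** The infimum of $\eta_0$ over $\nu$ is positive, since $f_{\rho_0}$ is bounded below on $[-R,R]$. The map $(\nu,\rho)\mapsto(D_\rho,D_\rho')$ is continuous from the weak topology to the sup norm. By induction, each $\rho_n$ depends continuously on $\nu$.

The value $\min\ell$ is also continuous in $\nu$, because the functions $\log f_\rho$, with $\rho$ supported in $[-R,R]$, are uniformly bounded and Lipschitz on $[-R,R]$. Thus the continuous functions $\nu\mapsto\mathcal G(\rho_n)$ decrease to zero on a compact space. Dini's theorem gives uniform convergence.

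**Part 3: the rate.** Let $\hat\rho$ be the limit and $\mathcal S=\{\hat D=1\}$. Since $\ell(\hat\rho)\le\ell(\delta_0)\le R^2/2$, the zero count (A.4) applies with $L=R^2/2$. It gives $3|\mathcal S|\le C_0(1+R^2)$ for an absolute constant $C_0$.

Let $k_{s,i}(y)=k^{(i)}(s-y)/i!$ for $s\in\mathcal S$ and $i=0,1,2$. A nontrivial linear combination of these functions has the form $k(y)\sum_sP_s(y)e^{sy}$, with $\deg P_s\le2$. By Rolle's theorem it has at most $3|\mathcal S|-1$ real zeros. The $k_{s,i}$ are therefore linearly independent in $L^2(\nu)$.

We claim that, for $\rho=\rho_n$ and all large $n$,
$$\mathcal G(\rho)^{3/2}\le C\mathcal I(\rho). \tag{D.1}$$

Fix a small $r>0$ such that the intervals $U_s=[s-r,s+r]$ are disjoint and
$$-(x-s)\hat D'(x)\ge1-\hat D(x)\qquad\text{on }U_s. \tag{D.2}$$
This is possible because $1-\hat D$ vanishes at $s$ to a finite even order.

For large $n$, we have $D_\rho\le1-c$ outside these intervals, so the mass there is $O(\mathcal I(\rho))$. Moving it to a point of $\mathcal S$ changes $\mathcal G$ and $\mathcal I$ by $O(\mathcal I(\rho))$, by (A.2). It thus suffices to prove (D.1) for $\rho$ supported in $\bigcup_sU_s$ and close to $\hat\rho$. The constants in this argument will not depend on $r$.

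Let $\mu$ be the vector of moments $\mu_{s,i}=\int_{U_s}(x-s)^i\,d(\rho-\hat\rho)$, $i=0,1,2$. We may assume $|\mu|\le r$. Taylor's formula gives
$$e:=f_\rho-\hat f=\sum_{s,i}\mu_{s,i}k_{s,i}+O(r|\mu|).$$
For small $r$, linear independence and (A.3) yield $\|e\|_{L^2(\nu)}\asymp|\mu|$ and $\mathcal G(\rho)\asymp E(\rho)+|\mu|^2$.

We construct a descent direction. Put $w_s=\rho(U_s)$. On $U_s$, let $(a,v)=(-1,0)$ if $\hat\rho(\{s\})=0$. Otherwise $w_s\ge c$, and we let
$$a=-\frac{\mu_{s,0}}{w_s},\qquad v=-\frac12\Big(x-s+\frac{\mu_{s,1}}{w_s}\Big).$$
Set $\mathcal Lh=\int(ah+vh')\,d\rho$. Then $\mathcal L1=0$ and $\int(a^2+v^2)\,d\rho\le C|\mu|$.

Applied to $(x-s)^i$ on $U_s$, the functional $\mathcal L$ gives $-\mu_{s,i}+O(|\mu|^2)$ for $i=0,1,2$. Hence
$$\dot f(y):=\mathcal Lk(\cdot-y)=-e(y)+O(r|\mu|).$$

At a maximum, $\hat D''(s)=0$ forces $\hat D'''(s)=0$. Whether or not $\hat D''(s)$ vanishes, we therefore have
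$$\hat D'(x)=\hat D''(s)(x-s)+O\big(1-\hat D(x)+|x-s|^3\big)\qquad\text{on }U_s .$$
Since $\hat D''(s)\le0$, this gives $-\mu_{s,1}\int_{U_s}\hat D'\,d\rho\ge-C|\mu|(E(\rho)+r|\mu|)$. Together with (D.2), it yields
$$\mathcal L\hat D=\mathcal L(\hat D-1)\ge\tfrac14E(\rho)-Cr|\mu|^2 .$$
For small $r$, it follows that
$$\mathcal LD_\rho=\mathcal L\hat D-\int\frac{\dot f\,e}{f_\rho\hat f}\,d\nu\ge\tfrac14E(\rho)+\|e\|_{L^2(\nu)}^2-Cr|\mu|^2\ge c\,\mathcal G(\rho).$$
On the other hand, Cauchy–Schwarz gives
$$\mathcal LD_\rho=\mathcal L(D_\rho-1)\le C|\mu|^{1/2}\mathcal I(\rho)^{1/2}\le C\mathcal G(\rho)^{1/4}\mathcal I(\rho)^{1/2}.$$
This proves (D.1).

By Lemma 1, $\mathcal G(\rho_{n+1})\le\mathcal G(\rho_n)-c\eta\,\mathcal G(\rho_n)^{3/2}$ for large $n$. While the gap is positive, $\mathcal G(\rho_n)^{-1/2}$ thus increases by at least $c\eta/2$ at each step. Hence $\mathcal G(\rho_n)=O(n^{-2})$. ∎
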